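# Classification accuracy in Gaussian data with nested subclasses: A short proof of the formula along a discriminant axis

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is trained and tested on the same subjects, sessions or stimuli can beat chance even when the conditions of interest do not differ. Jamalabadi, Alizadeh, Schönauer, Leibold and Gais quantified this effect with an integral formula for the expected correct classification rate (CCR) of linear discriminant analysis (LDA). Their model has two equally likely classes with equally many subclasses. Along the discriminant axis, subclass means and trial noise are independent Gaussian variables whose variances are the same in both classes. We give a short proof of their formula in this model, for every class effect and all parameters for which the formula is defined. Once the signed distance from a test trial to the wrong class mean is fixed, the trial is classified correctly exactly when one normal variable falls into one interval. The probability of that interval is the integrand. We also derive the arctangent formula for zero class effect, and show that the Gaussian assumption along the axis cannot be replaced by a Gaussian assumption on the features when the axis is estimated.

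## Author summary

A test trial shares its subclass with part of the training data of its own class. It therefore tends to lie closer to the mean of that class than to the mean of the other. The original calculation of this advantage integrates over all subclass means. We follow only the two distances that the classifier compares. In the Gaussian model, their means and covariances give the published formula in a few lines.

## Introduction

Multivariate pattern analysis tests for a difference between two conditions by asking whether a classifier can tell them apart. Often the trials of each condition fall into $K$ subclasses that occur in that condition only. A measurement is then the sum of a class effect, a subclass effect of variance $\sigma_S^2$ and trial noise of variance $\sigma_W^2$. The total variance within a class is $\sigma^2=\sigma_S^2+\sigma_W^2$, and the intraclass correlation is $\rho=\sigma_S^2/\sigma^2$.

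Jamalabadi et al. [1, Theorem 1] computed the expected CCR of LDA when these effects are Gaussian along the discriminant axis. Their proof is the only earlier proof of the formula that we know. It reduces a $(K+2)$-fold integral by repeated substitutions, two rounds of completing squares and a Gaussian convolution, and it introduces ten auxiliary quantities on the way.

Exact error rates of univariate LDA without subclasses go back to John [2] and Hills [3], and dependent training samples are treated in [4]. The standard method writes success as the event that two jointly Gaussian factors have the same sign, which gives a sum of two bivariate normal probabilities. Bleakley and Ramdas [5] recently used it for one training example per class and an independent test point. We take from this literature the idea of reducing the problem to a Gaussian pair. Our contribution is the choice of the variable to condition on: the signed distance from the test trial to the *wrong* class mean. After standardization, this distance is the integration variable of [1]. The formula then appears directly, with no bivariate normal probabilities to transform and no integral to evaluate.

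## Results

### Theory: Accuracy as a comparison of two distances

We use the model of [1, Eqs 2–6], in which every observation is represented by its coordinate on the discriminant axis.

1. The subclass means $\mu^{(1)},\dots,\mu^{(K)}\sim\mathcal N(\hat\mu,\sigma_S^2)$ of class $x$ and $\nu^{(1)},\dots,\nu^{(K)}\sim\mathcal N(\hat\nu,\sigma_S^2)$ of class $y$ are independent. Their averages are the class means $\bar\mu$ and $\bar\nu$.
2. A test trial comes from one of the $2K$ subclasses, chosen uniformly and independently. It equals the mean of that subclass plus independent $\mathcal N(0,\sigma_W^2)$ noise.
3. The trial is assigned to the class whose mean lies on the same side of the threshold $(\bar\mu+\bar\nu)/2$, that is, to the nearer class mean.

The expected CCR is the probability that this assignment is correct. The class effect is $\delta=\hat\mu-\hat\nu$. (In [1], $\delta$ first denotes $\bar\mu-\bar\nu$, but it is redefined as $\hat\mu-\hat\nu$ before the final formula, Eq 11.) We assume $0<\rho<K$, which is exactly the range in which that formula is defined. This excludes only the case $\sigma_S=0$ and the case $K=1$, $\sigma_W=0$.

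Theorem 1 (Materials and methods, Appendix A) gives the expected CCR for every $\delta$. Without a class effect it takes a closed form, which is also due to [1].

**Corollary 1:** In this model, if $0<\rho<K$ and $\hat\mu=\hat\nu$, then

$$CCR=1-\frac1\pi\arctan\sqrt{2\left(\frac K\rho-1\right)}. \tag{1}$$

In particular, the CCR exceeds $1/2$, increases with $\rho$ and decreases with $K$.

The proof is given in Appendix B.

### Application: The role of the discriminant axis

The data in [1] are $d$-dimensional vectors, and the Gaussian assumptions are imposed after projection onto the axis. These assumptions hold for $d=1$. They also hold in any dimension when Gaussian subclass effects and noise, with covariances common to both classes, are projected onto a fixed axis. One may ask whether the formula survives when only the features are assumed Gaussian and the axis is estimated from them. It does not.

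**Proposition 1:** Let the subclass means and the noise in the model be Gaussian vectors in $\mathbb R^d$ with covariances $\sigma_S^2I$ and $\sigma_W^2I$, and let $0<\rho<K$. Assign each trial to the nearer class mean in Euclidean distance, which amounts to projecting onto $\bar\mu-\bar\nu$ and thresholding at the midpoint. For fixed $K$, $\sigma_S$, $\sigma_W$ and $\|\hat\mu-\hat\nu\|$, the CCR increases strictly with $d$. If $\hat\mu=\hat\nu$, then

$$CCR=F_d\left(\sqrt{\frac{d\,\rho}{2(K-\rho)}}\right), \tag{2}$$

where $F_d$ is the distribution function of Student's $t$ with $d$ degrees of freedom.

The proof is given in Appendix C. The proposition is not used in the proofs of Theorem 1 or Corollary 1.

## Discussion

The subclasses enter the proof through a single identity: the covariance of a test trial with its own class mean equals the variance of that mean, $\sigma_S^2/K$. This explains why $\rho$ and $K$ matter only through their ratio. Each part of the formula also acquires a meaning. The integration variable is the standardized signed distance to the wrong class mean, the two error functions belong to the two ends of an interval, and the sign factor records which end is the upper one.

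The same covariances arise without subclasses when a classifier is trained on $n$ independent trials per class and tested on one of those trials, with $1/n$ in place of $\rho/K$. In this model, subclass bias thus has the form of the classical bias from testing on the training set [3, 6, 7]. Proposition 1 is the counterpart of the multivariate calculations of Foley [6] and Moran [7], and we claim no novelty for its method. It shows that the assumption along the axis is needed for the theorem itself, whichever proof is used.

As in [1, Eq 6], the class means are averages of the subclass means around which test trials are drawn. Additional estimation noise from a small training fold is not part of the model.

## Materials and methods

### Appendix A: Theorem 1

**Theorem 1** (Jamalabadi et al. [1]). Assume conditions 1–3 of the model and $0<\rho<K$. Put

$$r=\frac\rho K,\qquad \tilde\delta=\frac\delta\sigma\sqrt{1+r},\qquad \lambda=\sqrt{\frac{r(1-r)}2},$$

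and let $N(q)$ be the standard normal density. Then

$$CCR=\int_{-\infty}^{\infty}\frac{\operatorname{sign}\big((1+r)q+\tilde\delta\big)}{2}\,N(q)\left[\operatorname{erf}\left(\frac{rq+\tilde\delta/2}{\sqrt2\,\lambda}\right)+\operatorname{erf}\left(\frac{q+\tilde\delta/2}{\sqrt2\,\lambda}\right)\right]dq. \tag{3}$$

**Proof.** Let $\xi$ be a test trial from any fixed subclass of class $x$. It is classified correctly when $|U|<|V|$, where

$$U=\frac{\sqrt{1+r}}{\sigma}\,(\xi-\bar\mu),\qquad V=\frac{\sqrt{1+r}}{\sigma}\,(\xi-\bar\nu).$$

We have $\operatorname{Var}\xi=\sigma^2$ and $\operatorname{Var}\bar\mu=\operatorname{Var}\bar\nu=\operatorname{Cov}(\xi,\bar\mu)=\sigma_S^2/K=r\sigma^2$, and $\bar\nu$ is independent of $(\xi,\bar\mu)$. Hence $(U,V)$ is a Gaussian pair with

$$\mathbb E\,U=0,\qquad \mathbb E\,V=\tilde\delta,\qquad \operatorname{Var}U=\operatorname{Cov}(U,V)=1-r^2,\qquad \operatorname{Var}V=(1+r)^2.$$

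These moments determine its distribution. Since $(1-r)^2+4\lambda^2=1-r^2$, we may therefore write

$$U=(1-r)Q+2\lambda Z,\qquad V=(1+r)Q+\tilde\delta \tag{4}$$

with independent standard normal variables $Q$ and $Z$.

Now fix $Q=q$. By Eq 4, $U$ lies between $V$ and $-V$ exactly when $\lambda Z$ lies between $a$ and $-b$, where

$$a=rq+\tilde\delta/2,\qquad b=q+\tilde\delta/2.$$

Ties have probability zero, and $P(\lambda Z<t)=\frac12+\frac12\operatorname{erf}\big(t/(\sqrt2\lambda)\big)$. The conditional probability of success is thus

$$\frac{\operatorname{sign}(a+b)}2\left[\operatorname{erf}\left(\frac a{\sqrt2\,\lambda}\right)+\operatorname{erf}\left(\frac b{\sqrt2\,\lambda}\right)\right].$$

Averaging over $q$ gives the right side of Eq 3.

For a trial of class $y$, $\delta$ is replaced by $-\delta$. In distribution this replaces $(U,V)$ by $(-U,-V)$, which leaves the event $|U|<|V|$ unchanged. ∎

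### Appendix B: Corollary 1

We show that Eq 1 holds for $\delta=0$, using the angle argument behind Sheppard's formula [8].

**Proof.** By Eq 4,

$$V^2-U^2=4\,(rQ-\lambda Z)(Q+\lambda Z).$$

So an error occurs when the scalar products of $(Q,Z)$ with $(r,-\lambda)$ and $(1,\lambda)$ have opposite signs. If $\varphi$ is the angle between these two vectors, this event consists of two opposite sectors of angle $\varphi$. The direction of $(Q,Z)$ is uniform, so $CCR=1-\varphi/\pi$. The two vectors have determinant $\lambda(1+r)$ and scalar product $r-\lambda^2=r(1+r)/2>0$. Hence $\varphi$ is acute and

$$\tan\varphi=\frac{2\lambda}{r}=\sqrt{2\left(\frac K\rho-1\right)}.\qquad ∎$$

Eq 1 extends to the two excluded cases. If $K=1$ and $\sigma_W=0<\sigma_S$, every trial coincides with its own class mean and $CCR=1$. If $\sigma_S=0$, the two class means coincide, and breaking the tie at random gives $CCR=1/2$, the limit of Eq 1 as $\rho\to0$.

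### Appendix C: Proposition 1

**Proof.** Let $\xi$ be a test trial from a fixed subclass of class $x$, and put $R=\xi-\bar\mu$ and $D=\bar\mu-\bar\nu$. The covariances of Appendix A, applied to each coordinate, give

$$R\sim\mathcal N\big(0,(1-r)\sigma^2I\big),\qquad D\sim\mathcal N\big(\delta,2r\sigma^2I\big),\qquad \operatorname{Cov}(R,D)=0.$$

Being jointly Gaussian, $R$ and $D$ are independent. The trial is classified correctly when $\|R\|<\|R+D\|$, that is, when $-R\cdot D/\|D\|<\|D\|/2$. Given $D$, the left side of the last inequality is $\mathcal N(0,(1-r)\sigma^2)$. A trial of class $y$ leads to the same calculation with $-D$ in place of $D$. Therefore

$$CCR=P\left(Z<\frac{\|D\|}{2\sigma\sqrt{1-r}}\right), \tag{5}$$

where $Z$ is standard normal and independent of $D$.

Rotating $\delta$ onto the first coordinate axis shows that $\|D\|^2$ is distributed as

$$\big(\|\delta\|+\sigma\sqrt{2r}\,Z_1\big)^2+2r\sigma^2\big(Z_2^2+\dots+Z_d^2\big)$$

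with independent standard normal $Z_1,\dots,Z_d$. Each further dimension adds an almost surely positive term, so the probability in Eq 5 increases strictly with $d$.

If $\delta=0$, the event in Eq 5 becomes

$$\frac{Z}{\sqrt{(Z_1^2+\dots+Z_d^2)/d}}<\sqrt{\frac{d\,r}{2(1-r)}}.$$

The left side has Student's $t$ distribution with $d$ degrees of freedom by definition. Substituting $r=\rho/K$ gives Eq 2. ∎
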